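\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathbb{H}_T}
\newcommand{\HD}{\mathbb{H}^{\dagger}_T}
\newcommand{\ZZ}{\mathbb{Z}_T}
\newcommand{\ZD}{\mathbb{Z}^{\dagger}_T}
\newcommand{\UU}{\mathbb{U}_T}
\newcommand{\jz}{\mathcal{J}^{(0)}}
\newcommand{\jo}{\mathcal{J}^{(1)}}

\begin{document}

\title{A short proof of the polynomial type large deviation inequality
for penalized quasi likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kinoshita and Yoshida showed that a polynomial type large deviation inequality
for a quasi likelihood random field remains valid after a penalty term is added.
Their proof combines a two-sided estimate of the penalty with a summation over
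dyadic shells. We give a shorter proof that needs neither. The weighted
deviation probability is shown to be at most a constant plus half of its own
supremum, and the theorem follows. The polynomial order is preserved, and one
of the original conditions is removed.

\vspace{6pt}\noindent
{\it Keywords}: Quasi likelihood analysis; Polynomial type large deviation
inequality; Penalized estimation.
\end{abstract}

\section{Introduction}\label{intro}

A sparse parameter can be estimated, and its zero components identified, by
solving a single optimization problem of the form
\begin{align}
  \hat\theta_T\in\underset{\theta\in\overline\Theta}{\rm argmax}\,
  \bigl\{\HH(\theta)-p_T(\theta)\bigr\}. \notag
\end{align}
Here $\HH$ measures the fit to the data and $p_T$ is a penalty. Standard choices
of $p_T$ give the Bridge \citep{frank}, the Lasso \citep{tibshirani} and the
adaptive Lasso \citep{zou}.

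In inference for stochastic processes, $\HH$ is usually a quasi likelihood
function. The quasi likelihood analysis of \citet{yoshida2011} studies it through
the random field
\begin{align}
  \ZZ(u)=\exp\bigl\{\HH(\theta^*+a_Tu)-\HH(\theta^*)\bigr\}, \notag
\end{align}
where $\theta^*$ is the true value and $a_T$ is a scaling matrix. Its central
tool is the polynomial type large deviation inequality (PLDI), which says that
$\ZZ$ is uniformly small on $\{|u|\geq r\}$ outside an event of probability
$O(r^{-L})$. This inequality bounds the moments of the scaled estimator.
Convenient sufficient conditions for it are given by \citet{yoshida2021}.

For penalized estimators, \citet{masuda} obtained a PLDI from regularity
conditions on the contrast function. \citet{ky} proved a general transfer
principle: a PLDI for $\ZZ$ implies a PLDI of the same order $L$ for the
penalized random field. This is their main result (Theorem~1 there). It supplies
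the tightness and the moment bound used in their results on variable selection,
limit distribution and moment convergence. Their proof, the only one known to us,
bounds the absolute increment of the penalty on the nonzero components, divides
$\{|u|\geq r\}$ into dyadic shells, estimates each shell with its own threshold
and sums the resulting series. Such a decomposition is known as the peeling
device. \citet{geer} avoids it for convex loss functions, but no convexity is
available here.

In this paper, we prove the theorem of Kinoshita and Yoshida by comparing just
two radii. Let $f(r)$ be $r^L$ times the deviation probability of the penalized
field. We show that
\begin{align}
  f(r)\leq C_L+\tfrac12 f(2^{1/L}r) \notag
\end{align}
for large $r$, and then take the supremum. Only a one-sided estimate of the
penalty is needed. Since the penalty is nonnegative, this estimate holds
globally as soon as it holds near the true value.

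Two ideas are borrowed. Discarding the penalty on the zero components and
bounding the rest linearly in $u$ is due to the earlier work
\citep{ky,masuda}. Absorbing a fraction of a finite quantity into the left-hand
side is a classical device, familiar from the good-$\lambda$ method of
\citet{burkholder}. The proof itself uses no external result.

Section~\ref{ssetting} fixes the notation. Section~\ref{spldi} states and proves
the theorem and compares the two proofs. Section~\ref{smoment} deduces the moment
bound for the estimator.

\section{Penalized quasi likelihood estimator}\label{ssetting}

We work in the setting of \citet{ky}. The parameter space
$\Theta\subset\mathbb{R}^{\sf p}$ is bounded and open, and $\theta^*\in\Theta$.
The index $T$ runs over an unbounded set $\mathbb{T}\subset[0,\infty)$. For each
$T$, the quasi likelihood function $\HH$ is a real random field on
$\overline\Theta$ with continuous paths, defined on a probability space
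$(\Omega,\mathcal{F},P)$. Put
\begin{align}
  \HD(\theta)=\HH(\theta)-p_T(\theta),\qquad
  p_T(\theta)=\sum_{j=1}^{\sf p}\xi_T^j\,p(\theta_j), \notag
\end{align}
where the weights $\xi_T^j$ are positive random variables and
$p:\mathbb{R}\to[0,\infty)$ satisfies $p(0)=0$. A penalized quasi likelihood
estimator $\hat\theta_T$ is a measurable maximizer of $\HD$ on
$\overline\Theta$. We write $\jz=\{j;\theta_j^*=0\}$ and
$\jo=\{j;\theta_j^*\neq0\}$.

\section{Polynomial type large deviation inequality}\label{spldi}

Let $a_T={\rm diag}(\alpha_T^1,\dots,\alpha_T^{\sf p})$ be deterministic
invertible matrices tending to $0$ as $T\to\infty$. For $r>0$, put
\begin{align}
  \UU=\{u\in\mathbb{R}^{\sf p};\ \theta^*+a_Tu\in\overline\Theta\},\qquad
  V_T(r)=\{u\in\UU;\ |u|\geq r\}. \notag
\end{align}
Each $\UU$ is bounded. On $\UU$, we consider the field $\ZZ$ of
Section~\ref{intro} and its penalized version
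\begin{align}
  \ZD(u)&=\exp\bigl\{\HD(\theta^*+a_Tu)-\HD(\theta^*)\bigr\}\notag\\
  &=\ZZ(u)\exp\bigl\{p_T(\theta^*)-p_T(\theta^*+a_Tu)\bigr\}. \notag
\end{align}
We set $\sup\emptyset=-\infty$. Fix $L>0$. The following conditions keep their
labels from \citet{ky}.

\begin{description}
\item[{[A1]}] For some constants $C_L>0$ and $\varepsilon_L\in(0,1)$,
\begin{align}
  P\Biggl[\sup_{u\in V_T(r)}\ZZ(u)\geq\exp(-r^{2-\varepsilon_L})\Biggr]
  \leq\frac{C_L}{r^L}\qquad(r>0,\ T\in\mathbb{T}). \label{pldi0}
\end{align}
\item[{[A2]}] The function $p$ is differentiable on $\mathbb{R}\setminus\{0\}$.
\item[{[A4]}] For some constant $c_0>0$, almost surely
$|\alpha_T^j\xi_T^j|\leq c_0$ for all $j\in\jo$ and $T\in\mathbb{T}$.
\end{description}
The original theorem also assumes Condition [A3], that $p$ is bounded near the
origin. We do not need it.

\begin{remark}
Under [A2], the suprema of $\ZD$ below are measurable. Indeed, split $\UU$ into
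finitely many parts according to which components of $\theta^*+a_Tu$ vanish. The
field $\ZD$ is continuous on each part, so its supremum over a deterministic set
equals its supremum over a fixed countable subset.
\end{remark}

\begin{example}[Lasso and Bridge]
Conditions [A2] and [A4] hold for $p(x)=|x|^q$ with $q>0$ and any positive weights
$\xi_T^j\leq c_0|\alpha_T^j|^{-1}$.
\end{example}

The next theorem contains Theorem~1 of \citet{ky}, which asserts (\ref{pldi}) for
some $\varepsilon'_L\in(0,1)$ under [A1]--[A4].

\begin{theorem}\label{tmain}
Suppose that [A1], [A2] and [A4] hold. Then for every
$\varepsilon'_L\in(\varepsilon_L,1)$ there is a constant $C'_L>0$ such that
\begin{align}
  P\Biggl[\sup_{u\in V_T(r)}\ZD(u)\geq\exp(-r^{2-\varepsilon'_L})\Biggr]
  \leq\frac{C'_L}{r^L}\qquad(r>0,\ T\in\mathbb{T}). \label{pldi}
\end{align}
\end{theorem}

\begin{proof}
There is a constant $K_0>0$ such that
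\begin{align}
  p(\theta_j^*)-p(\theta_j^*+x)\leq K_0|x|
  \qquad(x\in\mathbb{R},\ j\in\jo). \label{oneside}
\end{align}
Indeed, [A2] gives such a bound for $|x|$ less than some $\delta>0$, and for
$|x|\geq\delta$ the left-hand side is at most $p(\theta_j^*)|x|/\delta$ because
$p\geq0$. For $j\in\jz$, the left-hand side is $-p(x)\leq0$. Take
$x=\alpha_T^ju_j$, multiply by $\xi_T^j$ and sum over $j$. With
$K={\sf p}c_0K_0$, Condition [A4] gives, outside a null set that we discard,
\begin{align}
  \ZD(u)\leq e^{K|u|}\,\ZZ(u)\qquad(u\in\UU). \label{tilt}
\end{align}

Let $\kappa=2^{1/L}$. Since $2-\varepsilon_L>2-\varepsilon'_L>1$, we can choose
$R>0$, independent of $T$, such that
\begin{align}
  r^{2-\varepsilon'_L}+K\kappa r\leq r^{2-\varepsilon_L}\qquad(r\geq R).
  \label{radius}
\end{align}
Fix $T$, and denote the events in (\ref{pldi0}) and (\ref{pldi}) by $A(r)$ and
$A^\dagger(r)$. Let $r\geq R$, and suppose that $A^\dagger(r)$ occurs but
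$A^\dagger(\kappa r)$ does not. Then the supremum of $\ZD$ over $V_T(\kappa r)$
is less than $\exp(-r^{2-\varepsilon'_L})$, so its supremum over
$V_T(r)\setminus V_T(\kappa r)$ is at least this value. On the latter set
$|u|<\kappa r$. Hence (\ref{tilt}) and (\ref{radius}) give
\begin{align}
  \sup_{u\in V_T(r)}\ZZ(u)\geq\exp(-r^{2-\varepsilon'_L}-K\kappa r)
  \geq\exp(-r^{2-\varepsilon_L}), \notag
\end{align}
that is, $A(r)$ occurs. Therefore
\begin{align}
  P[A^\dagger(r)]\leq P[A(r)]+P[A^\dagger(\kappa r)]\qquad(r\geq R).
  \label{tworadii}
\end{align}

Put $M=\sup_{r>0}r^LP[A^\dagger(r)]$. This is finite, because $\UU$ is bounded
and so $A^\dagger(r)$ is empty for large $r$. For $r\geq R$, (\ref{tworadii}),
[A1] and $\kappa^L=2$ give $r^LP[A^\dagger(r)]\leq C_L+M/2$. For $r<R$, the same
quantity is at most $R^L$. Thus $M\leq\max\{R^L,\,C_L+M/2\}$, and hence
\begin{align}
  M\leq C'_L:=\max\{R^L,\,2C_L\}. \notag
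\end{align}
This constant does not depend on $T$, which proves (\ref{pldi}).
\end{proof}

\begin{remark}[Comparison with the original proof]
Two parts of the argument of \citet{ky} are no longer needed.

The first is the bound on the absolute value of the left-hand side of
(\ref{oneside}). It is obtained on compact sets from [A2] and [A3], and it can
fail without [A3], for instance when $p(x)=1/|x|$ for $x\neq0$. Inequality
(\ref{oneside}) uses only $p\geq0$ and differentiability at the finitely many
points $\theta_j^*$, $j\in\jo$.

The second is the treatment of the shells $\{2^nr\leq|u|\leq2^{n+1}r\}$. It
requires a countable union bound, a threshold for each $n$, a comparison of
thresholds that is uniform in both $n$ and $r$, and the summation of a series.
Iterating (\ref{tworadii}) would lead back to a series of that kind. The
finiteness of $M$ makes the iteration unnecessary, and the only comparison left
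is (\ref{radius}), in one variable.
\end{remark}

\begin{remark}[The last term of (\ref{tworadii}) is needed]
Control of $\ZZ$ at a bounded range of radii does not control $\ZD$. Take
${\sf p}=1$, $\Theta=(-2,2)$, $\theta^*=1$, $\alpha_T^1=1/T$ and the Lasso penalty
$p_T(\theta)=T|\theta|$ for $T\geq1$. Given any $s>0$, let
\begin{align}
  \HH(\theta)=-2\bigl(\min\{T|\theta-1|,\,s\}\bigr)^{2-\varepsilon_L}. \notag
\end{align}
Then $A(r)$ is empty for all $r\leq s$ and all $T$. However,
$\log\ZD(-T)\geq T-2s^{2-\varepsilon_L}$, so $A^\dagger(r)=\Omega$ for all
$r\leq s$ once $T$ is large. Hence every proof must use [A1] at arbitrarily large
radii. In ours, they enter only through the supremum $M$.
\end{remark}

\section{Moment bound}\label{smoment}

For completeness, we deduce the moment bound by the standard argument
\citep[Proposition~1]{yoshida2011}. Let $\hat\theta_T$ be a penalized quasi
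likelihood estimator and put $\hat u_T=a_T^{-1}(\hat\theta_T-\theta^*)$.

\begin{corollary}\label{cmoment}
Suppose that [A1], [A2] and [A4] hold, and let $C'_L$ be as in
Theorem~\ref{tmain}. Then for every $m\in(0,L)$,
\begin{align}
  \sup_{T\in\mathbb{T}}E\bigl[|\hat u_T|^m\bigr]\leq1+\frac{mC'_L}{L-m}. \notag
\end{align}
In particular, the family $(\hat u_T)_{T\in\mathbb{T}}$ is tight.
\end{corollary}

\begin{proof}
Since $\ZD(\hat u_T)\geq\ZD(0)=1$, the event $\{|\hat u_T|\geq r\}$ is contained
in the event in (\ref{pldi}). Therefore
\begin{align}
  E\bigl[|\hat u_T|^m\bigr]=\int_0^\infty mr^{m-1}P\bigl[|\hat u_T|\geq r\bigr]\,dr
  \leq1+mC'_L\int_1^\infty r^{m-1-L}\,dr, \notag
\end{align}
and the last integral equals $1/(L-m)$.
\end{proof}

Sections 4--7 of \citet{ky} take the tightness or the moment bound of $\hat u_T$
as a hypothesis. Corollary~\ref{cmoment} provides both without Condition [A3].

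\begin{thebibliography}{9}

\bibitem[Burkholder and Gundy(1970)]{burkholder}
Burkholder, D.~L. and Gundy, R.~F. (1970).
Extrapolation and interpolation of quasi-linear operators on martingales.
{\it Acta Mathematica} 124, 249--304.

\bibitem[Frank and Friedman(1993)]{frank}
Frank, I.~E. and Friedman, J.~H. (1993).
A statistical view of some chemometrics regression tools.
{\it Technometrics} 35, 109--135.

\bibitem[Kinoshita and Yoshida(2019)]{ky}
Kinoshita, Y. and Yoshida, N. (2019).
Penalized quasi likelihood estimation for variable selection.
arXiv:1910.12871.

\bibitem[Masuda and Shimizu(2017)]{masuda}
Masuda, H. and Shimizu, Y. (2017).
Moment convergence in regularized estimation under multiple and mixed-rates
asymptotics. {\it Mathematical Methods of Statistics} 26, 81--110.
arXiv:1406.6751.

\bibitem[Tibshirani(1996)]{tibshirani}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
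{\it Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[van de Geer(2007)]{geer}
van de Geer, S.~A. (2007).
On non-asymptotic bounds for estimation in generalized linear models with highly
correlated design. {\it IMS Lecture Notes--Monograph Series} 55, 121--134.
arXiv:0709.0844.

\bibitem[Yoshida(2011)]{yoshida2011}
Yoshida, N. (2011).
Polynomial type large deviation inequalities and quasi-likelihood analysis for
stochastic differential equations.
{\it Annals of the Institute of Statistical Mathematics} 63, 431--479.

\bibitem[Yoshida(2021)]{yoshida2021}
Yoshida, N. (2021).
Simplified quasi-likelihood analysis for a locally asymptotically quadratic
random field. arXiv:2102.12460.

\bibitem[Zou(2006)]{zou}
Zou, H. (2006).
The adaptive lasso and its oracle properties.
{\it Journal of the American Statistical Association} 101, 1418--1429.

\end{thebibliography}

\end{document}
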